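\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PG}{\Pi_{\mathrm G}}
\newcommand{\PS}{\Pi_{\mathrm S}}

\begin{document}
\sloppy

\title{A Fraction of a Bit of Secrecy: The High-Rate Gaussian Tradeoff under Causal General Awareness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song, Cuff and Poor showed that one bit of key per symbol secures a Gaussian source against a causally informed eavesdropper under squared error, and left smaller key rates open. We determine the optimal payoff at every key rate when the communication rate is unlimited and the eavesdropper sees the past of both the source and the reconstruction. An optimal scheme reveals small source values and hides each large value in a pair with a value of the opposite sign, selected by a differential equation. At a communication rate of $R$ nats, the same curve determines the payoff within a factor $1-e^{-2R}$. If the eavesdropper sees only the past source, the curve remains an upper bound after the key rate is multiplied by $2\ln2$, and this constant is best possible. In both scenarios we find the leading term of the payoff as the key rate vanishes, for every fixed $R>0$.
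\end{abstract}

\section{Introduction}
This work concerns the regime that Song, Cuff and Poor \cite{scp} left open in secure Gaussian source compression, where less than one bit of key is available per symbol. We solve it for their strongest eavesdropper at unlimited communication rate, and use the solution to bound the other cases. Two features of the solved case stand out. Nothing is gained by degrading the legitimate reconstruction. Also, when the key is too short for full payoff, hiding only signs is never optimal.

Yamamoto \cite{yamamoto} studied the Shannon cipher system with secrecy measured by the distortion of an eavesdropper. Cuff \cite{allerton,globecom} and Schieler and Cuff \cite{sc} let the eavesdropper observe the past, and reduced the optimal performance to an optimization over auxiliary random variables. For a Gaussian source, \cite{scp} solves this optimization when the key rate is at least one bit, by encrypting a sign. For smaller key rates it treats jointly Gaussian variables and fixed scalar quantizers. Satpathy and Cuff \cite{satpathy} find the optimal rates when the source, the reconstruction and the public variable are required to be jointly Gaussian. Neither paper gives a key-dependent converse for unrestricted schemes.

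In this paper we prove such a converse, and a construction that meets it for the strongest eavesdropper at unlimited rate (Theorem~\ref{main}). Theorems~\ref{finite} and~\ref{source} give the consequences for finite rates and for an eavesdropper who sees only the past source. In the latter scenario, at any fixed positive communication rate, a key rate of $R_s\to0$ nats yields payoff $(4+o(1))R_s\ln(1/R_s)$. Jointly Gaussian variables yield only $(2+o(1))R_s$.

Several ingredients have precedents. Concavity of entropy is used to restrict the eavesdropper's posteriors in \cite{globecom}. Decompositions into two-point laws with a fixed mean are studied by Pinelis \cite{pinelis}. Closest in method is the work of Kolotilin, Corrao and Wolitzky \cite{kcw} on Bayesian persuasion, which pairs states along a differential equation and certifies optimality by a price function. Their objective has no entropy term, and we do not use their theorems. Our low-rate scheme adapts the threshold quantizers of Marco and Neuhoff \cite{mn}. A further difficulty here is that a randomized decoder can save key, whose cost is then a common information in the sense of Wyner \cite{wyner}. Lemma~\ref{key} deals with this.

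\section{Problem Setup}
Alice observes an i.i.d.\ Gaussian sequence $X^n$, normalized to mean $0$ and variance $1$. She shares with Bob an independent uniform key $K$ of rate $R_s$, and sends a public message $M$ of rate $R$. Bob generates $Y^n$ from $(M,K)$, possibly at random. Eve generates $Z_i$ from $M$ and causal side information. The payoff is the time average of $\E[(Z_i-X_i)^2-(Y_i-X_i)^2]$ under Eve's best strategy.

Rates are in nats, so one bit is $\ln2$. We take $R_s>0$ and $0<R\le\infty$, where $R=\infty$ removes the rate constraint. We write $\gamma$ for the standard Gaussian density, $Q$ for its tail probability, $h$ for the binary entropy, and $\bar r=1-r$.

As in \cite{scp}, we study the single-letter expressions of \cite{allerton,sc}, derived there for finite alphabets, with $X\sim\mathcal N(0,1)$. Our theorems are statements about these expressions. Their common objective is
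\begin{equation}\label{obj}
\E\Var(X|U)-\E(X-Y)^2 .
\end{equation}

\subsection{Causal Source Awareness}
Eve sees $X^{i-1}$. The optimal payoff $\PS(R,R_s)$ is the supremum of \eqref{obj} subject to
\[
I(X;U,Y)\le R,\qquad I(X;Y|U)\le R_s .
\]

\subsection{Causal General Awareness}
Eve sees $(X^{i-1},Y^{i-1})$. The optimal payoff $\PG(R,R_s)$ is the supremum of \eqref{obj} over Markov chains $X-(U,V)-Y$ with
\[
I(X;U,V)\le R,\qquad I(X,Y;V|U)\le R_s .
\]
Data processing and the Gaussian distortion-rate function give $\PG\le\PS\le1-e^{-2R}$. Both are equalities for $R_s\ge\ln2$ \cite{scp}.

Restricting to $V=Y=X$ gives the lossless problem
\[
F(R_s)\triangleq\sup\{\E\Var(X|U):\ H(X|U)\le R_s\},
\]
in which $X$ must be discrete given $U$. Thus $F(R_s)\le\PG(\infty,R_s)$. The choice $U=|X|$ shows that $F(\ln2)=1$.

\section{Secrecy Rate-Payoff Regions}
\subsection{Pairing the Tails}
We construct pairs $\{a(s),-b(s)\}$ in which the two points have posterior probabilities $p=1/(1+e^s)$ and $q=1-p$. Put
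\begin{gather*}
d=a+b,\qquad m=pa-qb,\qquad v=pqd^2,\\
g=pd=b+m,\qquad
\theta=\frac{p^2\gamma(b)}{p^2\gamma(b)+q^2\gamma(a)} .
\end{gather*}
Here $m$ and $v=e^sg^2$ are the mean and variance of the pair. Fix $\lambda>0$, which will be the slope of a supporting line of $F$. With dots denoting derivatives in $s$, consider
\begin{equation}\label{ode}
\begin{aligned}
\dot a&=q\theta d\Big(1-\frac{\lambda}{2v}\Big), & a(0)&=c,\\
\dot b&=-p(1-\theta)d\Big(1-\frac{\lambda}{2v}\Big), & b(0)&=c .
\end{aligned}
\end{equation}
The right sides are smooth for $d>0$. Since $\dot p=-pq$, substitution gives
\begin{align}
q\gamma(a)\dot a&=-p\gamma(b)\dot b,\label{bal}\\
\dot m&=-\lambda/(2d)=-\lambda p/(2g),\label{mdot}\\
\dot v&=(2v-\lambda)(\theta-p)-(q-p)v.\label{vdot}
\end{align}

\begin{defn}
A value $c>\sqrt{\lambda/2}$ is \emph{admissible} if the solution of \eqref{ode} exists and has $v>\lambda/2$ for all $s\ge0$, and $g\to0$ as $s\to\infty$.
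\end{defn}

\begin{lem}\label{shoot}
For every $\lambda>0$ an admissible value exists.
\end{lem}

\begin{proof}
Call a solution \emph{regular} as long as $v>\lambda/2$. While it is regular we have $d>\sqrt{2\lambda}$, $0<\dot a<d$ and $-d<\dot b<0$, so it cannot blow up in finite time. Also $g$ decreases from $g(0)=c$. Let $\mathcal A$ be the set of $c>\sqrt{\lambda/2}$ for which $v$ reaches $\lambda/2$. Let $\mathcal B$ be the set for which the solution stays regular and $\lim g>0$. These sets are disjoint, and every other $c>\sqrt{\lambda/2}$ is admissible. By connectedness it suffices to show that both are open and nonempty. We prove openness jointly in $(c,\lambda)$.

\emph{The set $\mathcal A$.} When $v$ first reaches $\lambda/2$, \eqref{vdot} gives $\dot v<0$. So $v$ falls strictly below $\lambda/2$, and openness follows from continuous dependence on parameters. For $c=\sqrt{\lambda/2}$, the function $z=v-\lambda/2$ satisfies $z(0)=0$ and $\dot z=2(\theta-p)z-(q-p)v$. The last term is negative for $s>0$, so $z<0$ for small $s>0$. Hence all slightly larger $c$ belong to $\mathcal A$.

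\emph{The set $\mathcal B$ contains all $c>\sqrt{8+2\lambda}$.} Suppose that up to time $s$ the solution is regular and $g\ge c/2$. Since $m\le0$, we have $c/2\le b\le c\le a$ and $q/p\le d/g\le4a/c$. By \eqref{bal} and \eqref{mdot},
\[
-\dot b\le\frac{4a\gamma(a)\dot a}{c\,\gamma(c)},\qquad -\dot m\le\frac{\lambda e^{-s}}{c}.
\]
Integration gives $g\ge c-(4+\lambda)/c>c/2$. Also $v\ge c^2/4>\lambda/2$. Both conditions therefore persist for all time.

\emph{The set $\mathcal B$ is open.} Suppose $g\to3\eta>0$ for the parameters $(c_0,\lambda_0)$. On any regular solution $b\le c$, so
\[
1-\theta\le e^{2s-(a^2-b^2)/2}\le e^{2s-d(d-2c)/2}.
\]
If $g\ge\eta$, then $d\ge\eta e^s$. Hence there is $s_1$, uniform over a neighborhood of $(c_0,\lambda_0)$, such that at any time $s\ge s_1$ a regular solution with $g\ge\eta$ satisfies
\[
v>\lambda,\qquad 1-\theta\le e^{-s},\qquad |\dot g|\le\Big(c+\frac{\lambda}{2\eta}\Big)e^{-s}.
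\]
Enlarge $s_1$ until the last bound has integral less than $\eta$ over $[s_1,\infty)$. For parameters close enough to $(c_0,\lambda_0)$, the solution is regular on $[0,s_1]$ and $g(s_1)>2\eta$. It then stays regular with $g>\eta$.
\end{proof}

Fix an admissible $c$. Since $d^2>\lambda/(2pq)$ and $b\le c$, we have $a\to\infty$. By \eqref{mdot}, $0<-\dot m\le\sqrt{\lambda pq/2}$, which is integrable. So $m\to-\tau$ for some $0<\tau<\infty$, and $b=g-m\to\tau$.

The system \eqref{ode} is invariant under $(s,a,b)\mapsto(-s,b,a)$. The solution therefore extends to all real $s$, with $b(s)=a(-s)$. The function $a$ maps $\mathbb R$ onto $(\tau,\infty)$ with $\dot a>0$. The function $m$ is odd and decreases strictly from $\tau$ to $-\tau$.

Define the public variable $U_\lambda$ as follows. If $|X|\le\tau$, it reveals $X$. Otherwise it reveals the unique pair $\{a(s),-b(s)\}$ that contains $X$. By \eqref{bal}, the posterior probabilities within this pair are $p$ and $q$, and the index $s$ has density $\rho=\gamma(a)\dot a/p$, of total mass $2Q(\tau)$. Therefore
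\begin{equation}\label{kD}
\begin{aligned}
k_\lambda&\triangleq H(X|U_\lambda)=\int_{\mathbb R}h(p)\rho\,ds,\\
D_\lambda&\triangleq\E\Var(X|U_\lambda)=\int_{\mathbb R}v\rho\,ds .
\end{aligned}
\end{equation}
Note that $D_\lambda<1$, because $\E[X|U_\lambda]$ is not constant.

\subsection{Optimal Payoff at Unlimited Rate}
\begin{thm}\label{main}
Under \textbf{causal general awareness},
\[
\PG(\infty,R_s)=F(R_s)\quad\text{for all }R_s>0 .
\]
For each $\lambda>0$ the admissible value $c_\lambda$ is unique, and
\[
F(k_\lambda)=D_\lambda .
\]
This determines all of $F$: with $\kappa=\lim_{\lambda\to0}k_\lambda\le\ln2$, the rates $k_\lambda$ cover $(0,\kappa)$, and $F=1$ on $[\kappa,\infty)$.
\end{thm}

The converse has two parts. The first shows that no other pairing is better.

\begin{lem}\label{price}
For each admissible $c$ there is a continuous function $\psi$ of at most quadratic growth such that
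\begin{equation}\label{pair}
r\bar r(x-x')^2-\lambda h(r)\le r\psi(x)+\bar r\psi(x')
\end{equation}
for all $x,x'\in\mathbb R$ and $r\in[0,1]$, and $\E\psi(X)=D_\lambda-\lambda k_\lambda$.
\end{lem}

\begin{proof}
Let $\phi$ be the even function with $\phi(x)=x^2$ on $[-\tau,\tau]$ and
\[
\phi(a(s))=2ma-m^2-\lambda\ln p .
\]
The derivative of the right side is $2m\dot a+2(a-m)\dot m+\lambda q$. Since $a-m=qd$, the last two terms cancel by \eqref{mdot}. Thus $\phi'(a(s))=2m(s)$. Letting $s\to-\infty$ gives $\phi(\tau+)=\tau^2$ and $\phi'(\tau+)=2\tau$. So $\phi$ is Lipschitz, and it is strictly concave on $[\tau,\infty)$.

Put $\psi(x)=x^2-\phi(x)$ and $\mu=rx+\bar rx'$. Then \eqref{pair} reads
\begin{equation}\label{pair2}
r\phi(x)+\bar r\phi(x')-\mu^2\le\lambda h(r).
\end{equation}
By continuity we may assume $0<r<1$. The left side is convex in $x$ on $[-\tau,\tau]$, and likewise in $x'$. We may therefore also assume $|x|,|x'|\ge\tau$.

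If $x$ and $x'$ have the same sign, concavity gives
\[
r\phi(x)+\bar r\phi(x')\le\phi(\mu)\le2\tau|\mu|-\tau^2\le\mu^2 .
\]
Otherwise, say $x\ge\tau$ and $x'\le-\tau$. Choose $s$ with $p(s)=r$. The tangents to $\phi$ at $a(s)$ and $-b(s)$ give
\begin{align*}
\phi(x)&\le2mx-m^2-\lambda\ln p,\\
\phi(x')&\le2mx'-m^2-\lambda\ln q .
\end{align*}
So the left side of \eqref{pair2} is at most $\lambda h(r)-(\mu-m)^2$, as required. In this case equality holds in \eqref{pair2} exactly when $(x,x')=(a(s),-b(s))$.

Integrating this equality against $\rho$, and using $\psi=0$ on $[-\tau,\tau]$, gives $\E\psi(X)=D_\lambda-\lambda k_\lambda$.
\end{proof}

The second part shows that a bound on lossless pairs already controls every lossy or randomized scheme. We use the following published inequalities for $r\in[0,1]$ and $\sigma\in(0,1)$:
\begin{gather}
4r\bar r\ln2\le h(r)\le2\sqrt{r\bar r}\,\ln2,\label{top}\\
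D_{\rm KL}(r\|\sigma)\ge\beta(\sigma)(r-\sigma)^2,\quad
\beta(\sigma)=\frac{\ln(\bar\sigma/\sigma)}{\bar\sigma-\sigma}.\label{ow}
\end{gather}
Here $D_{\rm KL}$ is the binary divergence and $\beta(1/2)=2$. See \cite{topsoe} for \eqref{top} and \cite{ow} for \eqref{ow}.

\begin{lem}\label{key}
Let $\mathcal I$ be $\mathbb R$ or an interval $[-t,t]$, and let $\lambda>0$. Let $\psi$ be continuous on $\mathcal I$, of at most quadratic growth, and satisfy \eqref{pair} on $\mathcal I$. For any square-integrable $X\in\mathcal I$ and $Y\in\mathbb R$, put
\[
L=\Var X-\E(X-Y)^2-\E\psi(X).
\]
Then
\begin{align}
L&\le\lambda I(X,Y;V)\quad\text{whenever }X-V-Y,\label{keyG}\\
L&\le(2\ln2)\,\lambda I(X;Y).\label{keyS}
\end{align}
\end{lem}

\begin{proof}
Taking $r=1$ in \eqref{pair} shows that $\psi\ge0$. Also
\begin{equation}\label{Lb}
L\le\Var\E[X|Y]-\E\psi(X).
\end{equation}
In particular $L\le0$ if $X$ and $Y$ are independent.

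\emph{Reduction to binary variables.} Round $X$ and $Y$ toward zero on finite grids that become finer and wider. This preserves the Markov chain and does not increase either mutual information, and $L$ converges by dominated convergence. So assume that $X$ and $Y$ take finitely many values. By Carath\'eodory's theorem, applied to the vector $(P_{XY|V=\nu},H(X,Y|V=\nu))$, we may assume the same of $V$.

Fix $P_{XY|V}$ and vary $P_V$, keeping $\E X$ fixed. Then $L$ is affine and $I(X,Y;V)$ is concave. So $L-\lambda I(X,Y;V)$ is maximized at a vertex of the feasible polytope, where $V$ takes at most two values.

Next fix $P_{VY|X}$ and vary $P_X$, again keeping $\E X$ fixed. The Markov chain is preserved, $L$ and $H(V|X,Y)$ are affine, and $H(V)$ is concave. So for \eqref{keyG} we may assume that $X$ also takes at most two values. Fixing $P_{Y|X}$ gives the same reduction of $X$ for \eqref{keyS}. Call the values $x_0,x_1$, and let $d=|x_1-x_0|$.

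\emph{Proof of \eqref{keyG}.} Label $V\in\{0,1\}$ so that
\[
w=P(X=x_1|V=1)-P(X=x_1|V=0)\ge0 .
\]
We may assume that $X,V$ are nonconstant and $w>0$, since otherwise $X$ and $Y$ are independent. Put
\begin{gather*}
\Sigma=P(V=1|Y),\qquad \sigma=\E\Sigma,\\
\ell(r)=r\psi(x_1)+\bar r\psi(x_0).
\end{gather*}
We have $P(X=x_1)\ge w\sigma$ and $P(X=x_0)\ge w\bar\sigma$, so $\E\psi(X)\ge w\ell(\sigma)$. Also $\Var\E[X|Y]=w^2d^2\Var\Sigma$. By \eqref{Lb} and $w\le1$, it suffices to show
\begin{equation}\label{goal}
wd^2\Var\Sigma\le\ell(\sigma)+\lambda I(X,Y;V).
\end{equation}

Let $e(r)$ be the conditional entropy of the input of the channel $P_{X|V}$ given its output, when the input is Bernoulli$(r)$. The Markov chain gives $I(X,Y;V)=h(\sigma)-\E e(\Sigma)$. Define
\begin{align*}
N(r)&=\lambda e(r)-wd^2r\bar r,\\
T(r)&=\lambda h(r)-wd^2r\bar r+\ell(r).
\end{align*}
Since $\Var\Sigma=\sigma\bar\sigma-\E[\Sigma(1-\Sigma)]$, inequality \eqref{goal} says that $\E N(\Sigma)\le T(\sigma)$. Clearly $N\le T$. By Jensen's inequality it is enough to find a concave function between $N$ and $T$.

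We have $T''(r)=2wd^2-\lambda/(r\bar r)$. If $\lambda\ge wd^2/2$, then $T$ itself is concave. Suppose $\lambda<wd^2/2$. The pointwise minimum and maximum of $P_{X|V=0}$ and $P_{X|V=1}$ have masses $1-w$ and $1+w$. Thus \eqref{top} and the Cauchy--Schwarz inequality give
\begin{align*}
e(r)&\le2\ln2\sum_x\sqrt{r\bar r\,P_{X|V}(x|1)P_{X|V}(x|0)}\\
&\le2\ln2\,\sqrt{r\bar r(1-w^2)} .
\end{align*}
Maximizing the resulting quadratic in $\sqrt{r\bar r}$, and using $(\ln2)^2<1/2$, we obtain
\[
N(r)\le\frac{\lambda^2(\ln2)^2(1-w^2)}{wd^2}\le\frac{\lambda(1-w)}2\triangleq N_0 .
\]
On the middle interval $\{r:r\bar r\ge\lambda/(2wd^2)\}$, inequality \eqref{pair} gives
\[
T(r)\ge(1-w)d^2r\bar r\ge N_0 .
\]
On each of the two outer intervals $T$ is concave. Hence the continuous function $\min\{T,N_0\}$ is concave on each outer interval and equals its maximum throughout the middle one. It is therefore concave on $[0,1]$, and it lies between $N$ and $T$.

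\emph{Proof of \eqref{keyS}.} Now let $\sigma=P(X=x_1)\in(0,1)$ and $z=1-2\sigma$. Expansion in powers of $z$ gives
\begin{gather*}
(2\ln2)\sigma\bar\sigma\beta(\sigma)-h(\sigma)=\sum_{j\ge1}\alpha_jz^{2j},\\
\alpha_j=\frac1{2j-1}\Big(\frac1{2j}-\frac{2\ln2}{2j+1}\Big).
\end{gather*}
The $\alpha_j$ sum to zero and are negative for $j\ge2$. So the series is at least $z^2\sum_j\alpha_j=0$.

Write $\Var P(X=x_1|Y)=\vartheta\sigma\bar\sigma$, where $0\le\vartheta\le1$. By \eqref{ow}, $I(X;Y)\ge\vartheta\sigma\bar\sigma\beta(\sigma)\ge\vartheta h(\sigma)/(2\ln2)$. Then \eqref{pair} gives
\begin{align*}
\Var\E[X|Y]=\vartheta\sigma\bar\sigma d^2
&\le\vartheta\big(\lambda h(\sigma)+\E\psi(X)\big)\\
&\le(2\ln2)\lambda I(X;Y)+\E\psi(X),
\end{align*}
and \eqref{Lb} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take any admissible $c$ and its function $\psi$. Apply \eqref{keyG} conditionally on $U=u$ and average over $u$. This gives, for every $R_s$,
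\begin{equation}\label{line}
F(R_s)\le\PG(\infty,R_s)\le D_\lambda+\lambda(R_s-k_\lambda).
\end{equation}
At $R_s=k_\lambda$ the right side is attained by $U=U_\lambda$ and $V=Y=X$.

For uniqueness, let $c_1,c_2$ be admissible, and index the associated objects by $1$ and $2$. Averaging \eqref{pair} for $\psi_1$ over the second scheme gives $D_2-\lambda k_2\le D_1-\lambda k_1$. By symmetry this is an equality. So \eqref{pair2} for $\phi_1$ is tight on almost every pair of the second scheme, and by continuity on the pair with $s=0$. That is, $\phi_1(c_2)=\lambda\ln2$. But $\phi_1$ increases strictly on $[0,c_1]$, decreases strictly afterwards, and has $\phi_1(c_1)=\lambda\ln2$. Hence $c_2=c_1$.

It follows that $\mathcal A=(\sqrt{\lambda/2},c_\lambda)$ and $\mathcal B=(c_\lambda,\infty)$ in the proof of Lemma~\ref{shoot}. Their joint openness makes $c_\lambda$ continuous in $\lambda$. The integrand of $k_\lambda$ in \eqref{kD} then depends continuously on $\lambda$, uniformly for $|s|\le s_1$. The range $|s|>s_1$ contributes at most $h(p(s_1))$, which vanishes as $s_1\to\infty$. So $k_\lambda$ is continuous.

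Applying \eqref{line} for two slopes, each at the other's key rate, shows that $k_\lambda$ is nonincreasing. Thus $\kappa$ exists, and $\kappa\le\ln2$ since $h\le\ln2$. Letting $R_s\to0$ in \eqref{line} gives $k_\lambda\le1/\lambda$, so the $k_\lambda$ cover $(0,\kappa)$. Finally, $R_s=\ln2$ gives $D_\lambda\ge1-\lambda\ln2$. Hence $F(R_s)=\PG(\infty,R_s)=1$ for $R_s\ge\kappa$.
\end{proof}

For $x>\tau$, inequality \eqref{pair} is strict on the pair $\{x,-x\}$, whatever its weights, unless $x=c_\lambda$. So no lossless scheme whose public variable determines $|X|$ is optimal for $0<R_s<\kappa$. The optimal pairing runs the other way: it matches the largest positive values with the hidden negative values closest to zero.

The upper bound also holds for codes of any block length. Apply \eqref{keyG} given $U_i=(M,X^{i-1},Y^{i-1})$ with $V=K$, and use $\sum_iI(X_i,Y_i;K|U_i)\le H(K)\le nR_s$.

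\subsection{Finite Communication Rate}
We first estimate $F$ in closed form.

\begin{lem}\label{small}
Let $R_s=\epsilon\ln2$ with $0<\epsilon<1$, and let $2Q(t)=\epsilon$. Then
\[
\epsilon t^2\le F(R_s)\le\epsilon\big(t+\sqrt2/t\big)^2 .
\]
In particular $F(R_s)\sim\frac2{\ln2}R_s\ln\frac1{R_s}$ as $R_s\to0$.
\end{lem}

\begin{proof}
For the lower bound, reveal $X$ if $|X|\le t$ and only $|X|$ otherwise.

For the upper bound, let $\tilde X$ be $X$ clipped to $[-t,t]$. By \eqref{top}, inequality \eqref{pair} holds on $[-t,t]$ with $\psi=0$ and $\lambda=t^2/\ln2$. Apply \eqref{keyG} given $U$, with all three variables equal to $\tilde X$. This gives $\E\Var(\tilde X|U)\le\lambda H(X|U)\le\epsilon t^2$. Since $Q(t+z)\le e^{-tz}Q(t)$ for $z\ge0$, we also have $\E(X-\tilde X)^2\le2\epsilon/t^2$. The triangle inequality for the seminorm $(\E\Var(\cdot|U))^{1/2}$ gives the bound. Lastly, $t^2\sim2\ln(1/\epsilon)$.
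\end{proof}

\begin{thm}\label{finite}
Under \textbf{causal general awareness},
\[
(1-e^{-2R})F(R_s)\le\PG(R,R_s)\le\min\{F(R_s),1-e^{-2R}\}.
\]
The ratio of $\PG$ to the upper bound tends to $1$ whenever $\max\{R,R_s\}\to\infty$ or $\min\{R,R_s\}\to0$. In particular, for every fixed $R>0$,
\[
\PG(R,R_s)\sim\frac2{\ln2}R_s\ln\frac1{R_s}\quad\text{as }R_s\to0 .
\]
\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{main}. For the lower bound, write $X=Y+W$ with independent centered Gaussians and $\Var Y=1-e^{-2R}$. Take $V=Y$, and generate $U$ from $Y/\sqrt{\Var Y}$ by any channel feasible for $F(R_s)$. Then $I(X;U,V)=R$ and $I(X,Y;V|U)=H(Y|U)\le R_s$, and \eqref{obj} equals $\E\Var(Y|U)$.

The ratio of the two bounds is $\max\{F(R_s),1-e^{-2R}\}$, which settles the first limit. For the second, let $2Q(t)=\epsilon$ and $0<\delta\le1$, and take
\begin{equation}\label{tail}
U=\mathbf 1\{|X|>t\},\qquad V=Y=\delta t\,U\xi\operatorname{sgn}X,
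\end{equation}
where $\xi\in\{\pm1\}$ is independent of $X$ with mean $\delta$. Then $\E[X|U]=0$, and the payoff is $2\E XY-\E Y^2\ge\delta^2t^2\epsilon$. The communication rate is at most $h(\epsilon)+\epsilon\ln2$.

Use $\delta=1$, so that the key rate is $\epsilon\ln2$, and take the largest $\epsilon\le1/2$ with $\epsilon\ln2\le R_s$ and $h(\epsilon)+\epsilon\ln2\le R$. As $\min\{R,R_s\}\to0$, we have $\epsilon\to0$ and one of these inequalities is tight. If the first is tight, $\epsilon t^2\sim F(R_s)$ by Lemma~\ref{small}. If the second is tight, $\epsilon t^2\sim2R\sim1-e^{-2R}$.
\end{proof}

At a communication rate of $2.7$ bits, the value used in the numerical example of \cite{scp}, the lower bound is within $2.4\%$ of the upper bound at every key rate.

\subsection{Causal Source Awareness}
\begin{thm}\label{source}
Under \textbf{causal source awareness},
\[
(1-e^{-2R})F(R_s)\le\PS(R,R_s)\le F\big((2\ln2)R_s\big).
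\]
For every fixed $R>0$,
\[
\PS(R,R_s)\sim4R_s\ln\frac1{R_s}\quad\text{as }R_s\to0,
\]
so the constant $2\ln2$ cannot be reduced. Moreover, $\PS(\infty,R_s)>F(R_s)$ for $0<R_s<\kappa$.
\end{thm}

\begin{proof}
The lower bound follows from $\PG\le\PS$. Applying \eqref{keyS} conditionally on $U$ gives
\[
\PS(R,R_s)\le D_\lambda+\lambda\big((2\ln2)R_s-k_\lambda\big).
\]
If $(2\ln2)R_s<\kappa$, choose $\lambda$ with $k_\lambda=(2\ln2)R_s$. Otherwise the claimed upper bound is $1$.

By Lemma~\ref{small}, the upper bound is asymptotic to $4R_s\ln(1/R_s)$. To match it, use \eqref{tail} with a fixed $\delta$. Here $I(X;Y|U)=\epsilon J(\delta)$, where $J(\delta)=\ln2-h((1-\delta)/2)$. Take $\epsilon=R_s/J(\delta)$. As $R_s\to0$ the communication rate vanishes, and the payoff is at least
\[
(1+o(1))\frac{2\delta^2}{J(\delta)}R_s\ln\frac1{R_s}.
\]
Now let $\delta\to0$ and use $J(\delta)\sim\delta^2/2$.

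For the last claim, let $R_s=k_\lambda$ and $U=U_\lambda$. Let $Y=X$, except that on pairs with $|s|\le1$ Bob outputs the wrong member with probability $\eta$. This costs $O(\eta)$ in payoff. On these pairs $H(X|Y,U=u)=h(\eta)-O(\eta)$ uniformly. So it saves key $\Delta$, where $\Delta\to0$ and $\Delta/\eta\to\infty$ as $\eta\to0$. With probability $\Delta/\ln2$, switch publicly to the scheme $U=|X|$, $Y=X$. The key rate is then at most $k_\lambda$, and the payoff is at least
\[
D_\lambda+(1-D_\lambda)\Delta/\ln2-O(\eta).
\]
This exceeds $D_\lambda$ for small $\eta$.
\end{proof}

The numerical example in \cite{scp} suggested a tradeoff between secrecy and reliability. For this payoff, at unlimited rate and $R_s<\kappa$, the answer depends on what Eve sees. Errors by Bob strictly improve the payoff if his past is private, and cannot improve it if his past is disclosed.

\section{Gaussian Quantizer Special Case}
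Let $\hat X$ be the conditional mean of $X$ given its cell in a scalar quantizer, and suppose Bob must reproduce $\hat X$. For uniform quantizers and $R\ge H(\hat X)$, Theorem~4 of \cite{scp} gives the optimal payoff under causal source awareness as
\[
\Pi^\Delta(R_s)=\sup\{\E\Var(\hat X|U):H(\hat X|U)\le R_s\},
\]
which is evaluated there numerically. Theorem~\ref{main} identifies its limit for fine quantizers.

\begin{thm}
With $\zeta=(\E(X-\hat X)^2)^{1/2}$,
\[
\sqrt{F(R_s)}-\zeta\le\sqrt{\Pi^\Delta(R_s)}\le\sqrt{F(R_s)} .
\]
\end{thm}

\begin{proof}
Any $U$ feasible for $F(R_s)$ has $H(\hat X|U)\le R_s$, and the triangle inequality gives the lower bound. For the upper bound, generate a feasible $U$ from $\hat X$ and take $V=Y=\hat X$. Since $\E[X|\hat X,U]=\hat X$, the objective \eqref{obj} equals $\E\Var(\hat X|U)$. This is at most $\PG(\infty,R_s)=F(R_s)$.
\end{proof}

\section{Conclusion}
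The curve given by \eqref{ode} and \eqref{kD} is the exact tradeoff between key and payoff for a Gaussian source under causal general awareness at unlimited rate. It is also the limit of the scalar quantization schemes of \cite{scp}. At unlimited rate, keeping Bob's past from Eve is worth at most a factor $2\ln2\approx1.39$ in key, and exactly this factor in the limit of small keys.

Two questions remain open at intermediate key rates. One is the exact value of $\PG$ for finite $R$, and the other is the exact value of $\PS$, even for $R=\infty$. For these, Theorems~\ref{finite} and~\ref{source} give only bounds.

\end{document}
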